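# Which Jacobians Must Be Checked? Sharp Data-dependent Sample Complexity of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent generalization bounds for smooth networks of depth $r$ avoid exponential dependence on depth by checking that all $\Theta(r^2)$ interlayer Jacobians are small on the training data. We ask which of these checks are needed. Suppose that only the Jacobians in a set $E$ are known to have norm at most $\sigma$. We show that the optimal exponent of $\sigma$ in the sample complexity is twice a geometrically discounted diameter of $E$. The lower bound holds for ELU networks and for every learning algorithm. Checking every Jacobian gives the exponent $4-2^{3-r}$. Any fixed exponent below $8$ requires $\Omega(r^2)$ checks. The exponents $8$, $12$ and $16$ require $\Theta(r\log r)$, $\Theta(r\log\log r)$ and $\Theta(r\log^*r)$ checks, and the pattern continues through the inverse Ackermann hierarchy. No set of $O(r)$ checks gives a polynomial bound. These results follow from upper and lower bounds for arbitrary Jacobian thresholds, in which the complexity is a nested square root of the thresholds. We also improve the factor $\sigma/\gamma+r^3\sigma^2$ in the margin-$\gamma$ bound of Wei and Ma to $\sigma/\gamma+r\sigma^2$, and show that this is optimal.

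## 1 Introduction

Bounds that see only the weight norms of a deep network must pay for a product of these norms (Bartlett et al., 2017; Golowich et al., 2018). Wei and Ma (2019) avoid the product by measuring the network on its training data. They first try to condition on the Jacobians of the output with respect to the hidden layers, but cannot show that the resulting loss is Lipschitz. Their theorem therefore conditions on the Jacobians between *all pairs* of layers. Their regularizer and their plots still use only the layer-to-output Jacobians.

This raises a question about the quantities themselves. Which Jacobians must be small before a network is guaranteed to generalize, and how many samples does it cost to leave the others unchecked?

Consider a network with $r$ weight matrices, and let $J_{j\leftarrow i}$ be the Jacobian of the $j$-th preactivation with respect to the $i$-th hidden layer. A *check set* $E$ is a set of pairs $0\le i<j\le r$ that contains every pair $(i-1,i)$. These consecutive pairs correspond to the weight matrices. Let $\mathrm{dist}_E(i,j)$ be the least number of edges on an increasing path from $i$ to $j$ in $E$. Define the *discounted diameter*

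$$\omega(E)\triangleq\max_{1\le i_0<i_1<\dots<i_m\le r}\ \sum_{k=0}^{m-1}2^{-k}\,\mathrm{dist}_E(i_k,i_{k+1}).$$

Fix $\sigma,t\ge1$. An example *passes* if $\|J_{j\leftarrow i}\|\le\sigma$ for all $(i,j)\in E$, its input and hidden layers have norm at most $t$, and its margin is at least $1$.

**Theorem 1.1** (Simplified version of Theorems 6.1 and 7.1). *Consider networks of width at most $d$ whose activation and its derivative are $1$-Lipschitz. Suppose each weight matrix lies within $a$ in $(2,1)$-norm, and within $b$ in $(1,1)$-norm, of fixed reference matrices.*

1. *With probability $1-\delta$, every such network for which all $n$ training examples pass has test error*
$$O\left(\frac{r^5(at+b)^2\,\sigma^{2\omega(E)}\log(2dn)+\log(2/\delta)}{n}\right).$$

2. *There is an absolute constant $C_0$ such that, for every $E$ and $\sigma\ge C_0$, some class of ELU networks with $at+b\le6C_0$ and $d\le8\sigma^{2\omega(E)}$ has the following property. For every $n$ and every learning algorithm, there is a distribution whose examples all pass for one network in the class, and on which the algorithm has expected test error at least*
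$$\frac1{16}\min\left\{1,\frac{(\sigma/C_0)^{2\omega(E)}}{n}\right\}.$$

We call $2\omega(E)$ the *exponent* of $E$. When all pairs are checked it equals $4-2^{3-r}$. Thus the term $\sigma^2/\sqrt n$ in the bound of Wei and Ma has the correct degree in $\sigma$ as the depth grows. When only the weight matrices and the layer-to-output Jacobians are checked, the exponent grows linearly in $r$, so their first attempt could not have succeeded. We determine the whole tradeoff between these cases.

**Theorem 1.2** (Simplified version of Theorem 8.1). *Fix $p$ and let $r\to\infty$. The least size of a check set with exponent at most $p$ is as follows, where $\alpha_k$ is the $k$-th function of the inverse Ackermann hierarchy.*

| Exponent | Number of checks |
|---|---|
| $p<4$ | unattainable |
| $4\le p<8$ | $\Theta(r^2)$ |
| $8\le p<12$ | $\Theta(r\log r)$ |
| $12\le p<16$ | $\Theta(r\log\log r)$ |
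| $16\le p<20$ | $\Theta(r\log^*r)$ |
| $4k\le p<4k+4$, $k\ge2$ | $\Theta(r\,\alpha_k(r))$ |

The proofs have three parts. 1) For arbitrary Jacobian thresholds, we bound the sensitivity of each layer by a nested square root and deduce a generalization bound for the original network (Theorem 6.1). 2) We build networks that attain this sensitivity while keeping their Jacobians small on every example (Theorem 7.1). 3) We reduce the design of check sets to a classical problem about adding shortcuts to a path (Theorem 8.1).

The first two parts also sharpen the case where all pairs are checked. In Theorem 1.1 of Wei and Ma (2019), the $(2,1)$-norms are multiplied by $(\sigma/\gamma+r^3\sigma^2)t$ and the $(1,1)$-norms by $r^2\sigma$. We replace these coefficients by $(\sigma/\gamma+r\sigma^2)t$ and $\sigma$. The first is optimal up to an absolute constant once $r\gtrsim\log\log\sigma$.

## 2 Related Work

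The closest work is that of Wei and Ma (2019, 2020). The second paper uses the all-layer margin to obtain example-dependent bounds and rates approaching $1/n$, so the rate in Theorem 1.1 is not new. It again uses every interlayer Jacobian, and its sensitivity has order $\sigma/\gamma+r^3\sigma^2$ when they all have norm $\sigma$. Together with the chain rule, these bounds already give the exponent $4k$ for a check set of diameter $k$. The exact exponent and the converse statements are new here. We know of no earlier lower bound that matches a Jacobian-based bound beyond its first-order term.

Arora et al. (2018) use interlayer Jacobians and an assumption of interlayer smoothness to bound the error of a compressed network. Nagarajan and Kolter (2019) and Ledent et al. (2021) treat ReLU networks at the cost of inverse preactivations. Like ours, the sensitivities of Ledent et al. are maxima of ratios between a Jacobian norm and a radius. Their radii are hidden layer norms or preactivations, whereas ours are computed from the Jacobians.

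Our covers are built layer by layer, following Bartlett et al. (2017). We cover the weights a second time in operator norm, following Wei and Ma (2019). The covering lemma for one layer is a version of results of Zhang (2002) and Edelman et al. (2022). Specially chosen reference matrices appear in the lower bounds of Magen and Shamir (2023). The step from shattering to a lower bound for all algorithms is due to Ehrenfeucht et al. (1989).

Sparse graphs of small diameter on a line were studied by Alon and Schieber (1987) and Bodlaender et al. (1994). They are a special case of transitive-closure spanners (Bhattacharyya et al., 2012). We use the known bounds on their size as a black box.

## 3 Notation

A network $F$ of depth $r\ge2$ computes

$$h_0=x,\qquad z_i=W_ih_{i-1},\qquad h_i=\phi(z_i),\qquad F(x)=z_r\in\mathbb R.$$

All layers, including the input, have dimension at most $d$. Labels lie in $\{\pm1\}$, and the test error is $L(F)\triangleq\Pr[yF(x)\le0]$. We assume that $\phi$ and $\phi'$ are $1$-Lipschitz. If $\phi'$ is $\beta$-Lipschitz, one can use $\beta\phi(\cdot/\beta)$ instead and multiply inputs, hidden layers and margins by $\beta$. The ELU activation (Clevert et al., 2016) equals $u$ for $u\ge0$ and $e^u-1$ for $u<0$, and satisfies our assumption.

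We write $\|\cdot\|$ for Euclidean and operator norms. The norm $\|M\|_{2,1}$ is the sum of the Euclidean norms of the rows of $M$, and $\|M\|_{1,1}$ is the sum of the absolute values of its entries. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

Let $D_i\triangleq\mathrm{diag}(\phi'(z_i))$. For $0\le i<j\le r$,

$$J_{j\leftarrow i}\triangleq\partial z_j/\partial h_i=W_jD_{j-1}W_{j-1}\cdots D_{i+1}W_{i+1}.$$

The Jacobians that start at $z_i$ or end at $h_j$ have extra factors $D_i$ or $D_j$. Their norms are no larger, so our lower bounds also allow them to be checked.

A *profile* $\boldsymbol\sigma$ is a family of thresholds $\sigma_{j\leftarrow i}\ge1$, with the convention $\sigma_{i\leftarrow i}=1$. It is *closed* if $\sigma_{l\leftarrow i}\le\sigma_{l\leftarrow j}\sigma_{j\leftarrow i}$ for all $i<j<l$. Since $J_{l\leftarrow i}=J_{l\leftarrow j}D_jJ_{j\leftarrow i}$, the measured profile $\max\{1,\max_x\|J_{j\leftarrow i}(x)\|\}$ of any network on any dataset is closed.

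Throughout, $0<\gamma\le1\le t$. An example $(x,y)$ is *$(\boldsymbol\sigma,t,\gamma)$-good* for $F$ if $yF(x)\ge\gamma$ and

$$\|J_{j\leftarrow i}(x)\|\le\sigma_{j\leftarrow i},\qquad \|h_i(x)\|\le t\qquad\text{for all }0\le i<j\le r.$$

## 4 Overview of Main Results and Proof Techniques

Both of our bounds are governed by the backward recursion

$$K_r\triangleq\gamma^{-2},\qquad K_i\triangleq\max_{i<j\le r}\sigma_{j\leftarrow i}\sqrt{K_j}.\tag{1}$$

All $K_i$ are at least $1$. For $i<r$, unrolling the recursion gives a maximum over chains $i<i_1<\dots<i_m=r$:

$$K_i=\max\ \sigma_{i_1\leftarrow i}\sqrt{\sigma_{i_2\leftarrow i_1}\sqrt{\cdots\sqrt{\sigma_{r\leftarrow i_{m-1}}/\gamma}}}\ .$$

The chain with one step gives the familiar first-order term $\sigma_{r\leftarrow i}/\gamma$.

Here is the intuition for the longer chains. Think of $1/K_j$ as the largest harmless perturbation of $h_j$. A perturbation of size $\epsilon$ at layer $i$ has size about $\sigma_{j\leftarrow i}\epsilon$ when it reaches layer $j$. There the activation creates a Taylor remainder of size about $(\sigma_{j\leftarrow i}\epsilon)^2$, which acts as a new perturbation. Requiring it to be at most $1/K_j$ gives (1). Section 5 makes this precise.

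The difficulty in the lower bound is that a tiny signal must determine the label without producing a large Jacobian, for either value of the label. We use two gadgets, each made of four ELU units. The first maps $\pm s$ to $\pm s$ with derivative $1$. The second maps $\pm s$ to $\pm s^2$ with derivative $0$ *at both points*. It therefore erases every Jacobian that crosses it, at the price of squaring the signal. Placing it at the layers of a maximizing chain turns a signal of size $1/K_i$ into a margin of $\gamma$.

For a check set, the chain rule gives the profile $\sigma^{\mathrm{dist}_E(i,j)}$. The logarithm of (1) is then a discounted path length, which explains $\omega(E)$.

## 5 Stability of Perturbed Computations

We first describe neighborhoods of a computation that its own Taylor remainders cannot escape. Proofs are deferred to Section A.

**Definition 5.1** (Tube). A vector $\rho\in(0,1]^r$ is a *tube* for $(\boldsymbol\sigma,\gamma)$ if $\rho_r\le\gamma$ and

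$$\sum_{1\le i<j}\sigma_{j\leftarrow i}\,\rho_i^2\le\rho_j\qquad\text{for all }j\le r.$$

Its *sensitivities* are $\kappa_i\triangleq\max_{i\le j\le r}\sigma_{j\leftarrow i}/\rho_j$.

**Lemma 5.2** (Stability). *Let $(x,y)$ be $(\boldsymbol\sigma,t,\gamma)$-good for $F$, and let $\rho$ be a tube. Consider the perturbed computation $\tilde h_0=x$, $\tilde z_i=W_i\tilde h_{i-1}+\xi_i$, $\tilde h_i=\phi(\tilde z_i)$. If $\sum_{i\le m}\kappa_i\|\xi_i\|\le1/4$, then $\|\tilde z_j-z_j\|\le\rho_j/2$ for all $j\le m$.*

**Lemma 5.3** (Two tubes).

1. *For every profile, $\rho_j=1/(r\sqrt{K_j})$ is a tube with $\kappa_i\le rK_i$ for $i<r$ and $\kappa_r=r/\gamma$.*
2. *For the constant profile $\sigma_{j\leftarrow i}=\sigma$, the vector $\rho_j=\min\{\gamma,1/(r\sigma)\}$ is a tube with $\kappa_i\le\max\{\sigma/\gamma,r\sigma^2\}$. It also satisfies $\kappa_i\rho_{i-1}\le\sigma$ for $i\ge2$.*

## 6 Application to Neural Networks

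Fix reference matrices $A_i,B_i$. Let $\mathcal F$ be the class of networks with $\|W_i-A_i\|_{2,1}\le a_i$ and $\|W_i-B_i\|_{1,1}\le b_i$ for all $i$. Let $i_*$ be the first layer with $a_i>0$, or $r$ if there is none.

**Theorem 6.1.** *Fix $\boldsymbol\sigma,t,\gamma$ and a tube $\rho$, and define*

$$\mathcal C\triangleq\Big(\sum_{i}(\kappa_ia_it)^{2/3}+\sum_{i>i_*}(\kappa_i\rho_{i-1}b_i)^{2/3}\Big)^{3/2}.$$

*With probability $1-\delta$ over $n$ independent training examples, every $F\in\mathcal F$ for which all of them are $(\boldsymbol\sigma,t,\gamma)$-good satisfies*

$$L(F)\le O\left(\frac{\mathcal C^2\log(2dn)+\log(2/\delta)}{n}\right).$$

The proof is in Section B. Nothing is assumed about the Jacobians at test points. When only one layer is trained, we can take $b_i=0$ for the other layers, and no $(1,1)$-norm appears. The theorem also holds for multiclass margins, since an output error of norm $\gamma/2$ changes such a margin by less than $\gamma$. The second tube of Lemma 5.3 gives the improvement stated in the introduction.

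**Corollary 6.2.** *For the constant profile $\sigma$, Theorem 6.1 holds with*

$$\mathcal C=\Big(\frac\sigma\gamma+r\sigma^2\Big)\,t\,\Big(\sum_ia_i^{2/3}\Big)^{3/2}+\sigma\Big(\sum_{i>i_*}b_i^{2/3}\Big)^{3/2}.$$

## 7 Lower Bounds

A family of networks *$(\boldsymbol\sigma,t,\gamma)$-shatters* a set of inputs if, for every labeling of the set, some member makes every labeled example $(\boldsymbol\sigma,t,\gamma)$-good. By Claim E.2, shattering $N\ge2$ inputs forces an expected error of at least $\frac1{16}\min\{1,N/n\}$ on every learning algorithm. Proofs for this section are in Section C.

**Theorem 7.1.** *There is an absolute constant $C_0\ge1$ for which the following holds. Let $\boldsymbol\sigma$ be a closed profile, let $1\le i<r$, and let $a>0$ satisfy*

$$a\,\sigma_{l\leftarrow i}\le\sigma_{l\leftarrow i-1}\qquad\text{for all }l\ge i.\tag{2}$$

*For every positive integer $N\le(atK_i)^2$, there is a family of ELU networks of width at most $\max\{2N,4\}$ that $(C_0\boldsymbol\sigma,2t,\gamma)$-shatters $N$ inputs of norm $t$. Its members differ only in $W_i$, and they satisfy*

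$$\|W_i\|_{2,1}\le C_0a,\qquad\|W_i\|_{1,1}\le C_0N/(tK_i).$$

*If the profile is the constant $\sigma$ and $r\ge4+2\log_2\log_2(2\sigma)$, then the same holds for $i=1$ and $a\le1$ with $K_1$ replaced by $\max\{\sigma/\gamma,\,r\sigma^2/12\}$.*

Condition (2) says that the thresholds leave room for a matrix of norm $a$ at layer $i$. It always holds when $a\le1/K_i$, and it holds for the constant profile when $a\le1$.

Multiplying a profile by $C_0$ multiplies $K_i$ by at most $C_0^2$. So when only layer $i$ is trained and (2) holds, the worst-case sample complexity lies between $(atK_i)^2$ and $r^2(atK_i)^2$, up to constants and a logarithm. The last assertion of the theorem shows that the factor $r^2$ cannot be removed in general. It also shows that the first coefficient in Corollary 6.2 is optimal.

The simplest instance of the construction rules out bounds that use only layer-to-output Jacobians, even with zero reference matrices.

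**Proposition 7.2.** *ELU networks with $\|W_j\|_{1,1}\le C$ for all $j$ realize every labeling of $2^{r-2}$ unit vectors with margin $1$, hidden layer norms at most $2$, and $\|J_{r\leftarrow j}\|\le C$ for all $j$ at all of these vectors.*

## 8 Sparse Check Sets

Let $S_k(m)$ be the least number of edges in a graph on $\{1,\dots,m\}$ in which every $i<j$ are joined by an increasing path of at most $k$ edges. Clearly $S_1(m)=\binom m2$.

Let $\alpha_0(m)=\lceil m/2\rceil$ and $\alpha_1(m)=\lceil\sqrt m\rceil$. For $k\ge2$, let $\alpha_k(m)$ be the number of applications of $\alpha_{k-2}$ needed to bring $m$ down to $1$ (for even $k$) or to at most $2$ (for odd $k$). Then $\alpha_2,\alpha_3,\alpha_4$ have orders $\log m$, $\log\log m$ and $\log^*m$. For every fixed $k\ge2$,

$$S_k(m)=\Theta(m\,\alpha_k(m))\tag{3}$$

(Alon and Schieber, 1987; Bodlaender et al., 1994; see also Theorem 1.1 of Le et al., 2022, for the lower bound).

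**Theorem 8.1.** *Fix $p\ge4$. Let $k=\lfloor p/4\rfloor$, and let $q$ be a positive integer with $4(k+1)(1-2^{-q})>p$.*

1. *Some check set of size $S_k(r+1)$ has exponent less than $4k$.*
2. *Every check set with $|E|<\frac12S_k(\lceil r/(2q)\rceil)$ has exponent greater than $p$.*
3. *For each $E$ as in part 2 there is $p'>p$ with the following property. For all $\sigma\ge C_0$, a family of ELU networks realizes every labeling of $\lfloor(\sigma/C_0)^{p'}\rfloor$ unit vectors, with all examples passing for $t=2$. Its members differ in one matrix, whose $(2,1)$-norm is at most $C_0$. With $\lfloor(\sigma/C_0)^{p'/2}\rfloor$ vectors, its $(1,1)$-norm can also be kept below $C_0$.*

Part 2 of Theorem 1.1 uses large inputs and proportionally small weights, since only the product $at$ enters the upper bound. Part 3 above shows that the tradeoff persists at unit scale. Each $\alpha_k$ is unbounded, so it also shows that $O(r)$ checks cannot give any sample complexity bound polynomial in $r,\sigma,a,b,t$ and $\log d$. Section D contains the proof and deduces Theorems 1.1 and 1.2.

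## 9 Conclusion

Interlayer Jacobians control sample complexity through the nested square root (1). For a polynomial bound almost all of them can be left unchecked, although superlinearly many are needed. For a bound of optimal degree, a constant fraction must be checked. These statements count Jacobian norms. They do not bound the cost of computing other statistics of the network.

Two questions remain. Our lower bounds use the jump in the second derivative of ELU, and we have not determined the exponent for any particular analytic activation. We also do not know whether the $(1,1)$-norms in Theorem 6.1 can be removed without loss when several layers are trained.

## A Missing Proofs for Section 5

**Proof of Lemma 5.2.** We use the standard variation-of-constants expansion. Let $\Delta_j=\tilde z_j-z_j$. Since $\phi'$ is $1$-Lipschitz, $\tilde h_i-h_i=D_i\Delta_i+R_i$ with $\|R_i\|\le\|\Delta_i\|^2/2$. Thus $\Delta_1=\xi_1$ and $\Delta_j=W_j(D_{j-1}\Delta_{j-1}+R_{j-1})+\xi_j$. Unrolling gives

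$$\Delta_j=\xi_j+\sum_{1\le i<j}J_{j\leftarrow i}(D_i\xi_i+R_i),$$

where every Jacobian belongs to the unperturbed computation. Let $j\le m$, and assume inductively that $\|\Delta_i\|\le\rho_i/2$ for $i<j$. Since $\sigma_{j\leftarrow i}\le\kappa_i\rho_j$ for $i\le j$,

$$\|\Delta_j\|\le\rho_j\sum_{i\le j}\kappa_i\|\xi_i\|+\frac18\sum_{i<j}\sigma_{j\leftarrow i}\rho_i^2\le\frac{\rho_j}4+\frac{\rho_j}8\le\frac{\rho_j}{2}.\qquad\square$$

**Proof of Lemma 5.3.** In part 1, $\rho_j\le1$ and $\rho_r=\gamma/r$. For $i<j$, (1) gives

$$\sigma_{j\leftarrow i}\rho_i^2=\frac{\sigma_{j\leftarrow i}}{r^2K_i}\le\frac1{r^2\sqrt{K_j}}=\frac{\rho_j}r,\qquad\frac{\sigma_{j\leftarrow i}}{\rho_j}=r\sigma_{j\leftarrow i}\sqrt{K_j}\le rK_i.$$

Summing the first inequality over $i$ shows that $\rho$ is a tube. The second, together with $1/\rho_i=r\sqrt{K_i}\le rK_i$, bounds the sensitivities.

In part 2, all the radii equal a number $\bar\rho$ with $r\sigma\bar\rho^2\le\bar\rho$. Hence they form a tube, and $\kappa_i\le\sigma/\bar\rho$. $\square$

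## B Missing Proofs for Section 6

**Lemma B.1.** *Suppose $\mathcal C^2\le n$, and fix $2n$ examples. Then $\mathcal F$ can be partitioned into $\exp(O(\mathcal C^2\log(2dn)))$ cells with the following property. If one of the examples is good for some member of a cell, then every member of that cell classifies it correctly.*

**Proof.** Choose the resolutions

$$\epsilon_i=\frac{(\kappa_ia_it)^{2/3}}{8\kappa_i\,\mathcal C^{2/3}},\qquad\eta_i=\frac{(\kappa_i\rho_{i-1}b_i)^{2/3}}{8\kappa_i\rho_{i-1}\,\mathcal C^{2/3}}\quad(i>i_*).$$

If $a_i$ or $b_i$ is zero, the corresponding resolution is zero and its cover is a single matrix. Omitting those terms, we have

$$\sum_i\kappa_i\epsilon_i+\sum_{i>i_*}\kappa_i\rho_{i-1}\eta_i\le\frac18,\qquad\sum_i\frac{a_i^2t^2}{\epsilon_i^2}+\sum_{i>i_*}\frac{b_i^2}{\eta_i^2}\le64\,\mathcal C^2.\tag{4}$$

We assign a code to each $F\in\mathcal F$, one layer at a time. Start with $\hat h_0(x)=x$. Call an example *active at step $i$* if $\|\hat h_{i-1}(x)\|\le2t$. Apply Lemma E.1 to the vectors $\hat h_{i-1}(x)$ of the active examples. The resulting cover depends only on the code so far. Record an element $\hat W_i$ of it such that

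$$\|(W_i-\hat W_i)\hat h_{i-1}(x)\|\le\epsilon_i\qquad\text{for all active }x,$$

and set $\hat z_i=\hat W_i\hat h_{i-1}$ and $\hat h_i=\phi(\hat z_i)$.

For $i>i_*$, also record an element within Frobenius distance $\eta_i$ of $W_i$, taken from a fixed cover of the $(1,1)$-ball. By Maurey's lemma, an $\ell_1$-ball of radius $b$ in dimension at most $d^2$ has a Euclidean $\eta$-cover of log-size $O(b^2\log(2d)/\eta^2)$.

The cells are the sets of networks that share a code. By (4) we have $a_it/\epsilon_i\le8\sqrt n$, so the logarithm in Lemma E.1 is $O(\log(2dn))$. The second inequality in (4) then bounds the number of codes as claimed.

Now let $F$ and $F'$ share a code, and let $(x,y)$ be good for $F$. The hatted computation is a perturbed computation of $F$ with $\xi_i=(\hat W_i-W_i)\hat h_{i-1}$. The example is active at step $1$. If it is active at steps $1,\dots,j$, then (4) and Lemma 5.2 give

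$$\|\hat z_j-z_j\|\le\rho_j/2.\tag{5}$$

For $j<r$ this implies $\|\hat h_j\|\le t+1/2$, so the example is active at step $j+1$. Hence it is always active, and (5) holds for all $j$.

The computation of $F'$ is also a perturbed computation of $F$, with

$$\xi_i'=(W_i'-W_i)\hat h_{i-1}+(W_i'-W_i)(h_{i-1}'-\hat h_{i-1}).$$

The first term has norm at most $2\epsilon_i$. For $i\le i_*$ the second term vanishes, because the earlier layers of $F'$ and of the hatted network equal the reference matrices. For $i>i_*$, suppose inductively that $\|z_{i-1}'-z_{i-1}\|\le\rho_{i-1}/2$. By (5), the second term then has norm at most $2\eta_i\rho_{i-1}$. So (4) gives $\sum_{l\le i}\kappa_l\|\xi_l'\|\le1/4$, and Lemma 5.2 gives $\|z_i'-z_i\|\le\rho_i/2$. At $i=r$ we obtain $yF'(x)\ge\gamma/2>0$. $\square$

**Proof of Theorem 6.1.** We may assume $\mathcal C^2\le n$, since otherwise the bound is trivial. We use the classical double-sample argument. Let $\varepsilon\ge8/n$, and let $\mathcal E$ be the event that some $F$ with $L(F)>\varepsilon$ has all training examples good. Given such an $F$, a Chernoff bound shows that, with probability at least $1/2$, it errs on at least $\varepsilon n/2$ examples of an independent second sample of size $n$.

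Pair the two samples and condition on the unordered pairs. The training sample now consists of one uniformly random example from each pair. Apply Lemma B.1 to the $2n$ examples. For each cell, let $U$ be the set of examples misclassified by some member. For the cell of $F$, the set $U$ has at least $\varepsilon n/2$ elements and avoids the training sample. A fixed set $U$ avoids the training sample with probability at most $2^{-|U|}$. Therefore

$$\Pr[\mathcal E]\le2\exp\big(O(\mathcal C^2\log(2dn))\big)\,2^{-\varepsilon n/2}.$$

Choosing $\varepsilon$ so that the right side is at most $\delta$ completes the proof. $\square$

## C Missing Proofs for Section 7

In this section $\phi$ is the ELU activation and $v\triangleq(1,-1,\frac12,-\frac12)^\top$.

**Lemma C.1** (Gadgets). *For every $s\in(0,1]$ there are $p_s,q_s\in\mathbb R^4$ of norm at most $C$ such that the functions $P(u)=p_s^\top\phi(uv)$ and $Q(u)=q_s^\top\phi(uv)$ are odd and satisfy*

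$$P(s)=s,\qquad P'(s)=1,\qquad Q(s)=s^2,\qquad Q'(s)=0.$$

**Proof.** The odd functions $\psi(u)=\phi(u)-\phi(-u)$ and $\chi(u)=2\psi(u/2)-\psi(u)$ are linear combinations of the coordinates of $\phi(uv)$. For $u\ge0$,

$$\psi(u)=u+1-e^{-u},\qquad\chi(u)=(1-e^{-u/2})^2.$$

On this range $1\le\psi'\le2$ and $-1\le\psi''\le0$. It follows that $0\le\psi(s)/\psi'(s)-s\le s^2/2$.

Let $\zeta=e^{-s/2}$, so that $\chi'(s)=\zeta(1-\zeta)\in[0,1/4]$. The function $G=\frac{\chi'(s)}{\psi'(s)}\psi-\chi$ has bounded coefficients, and $G'(s)=0$. Since $\zeta\ge0.6$ and $s/3\le1-\zeta\le s/2$,

$$G(s)\ge s\chi'(s)-\chi(s)=(1-\zeta)\big(s\zeta-(1-\zeta)\big)\ge s^2/30.$$

Now take

$$Q=\frac{s^2}{G(s)}\,G,\qquad P=\frac{\psi}{\psi'(s)}-\frac{\psi(s)/\psi'(s)-s}{s^2}\,Q.$$

These functions have the required values and derivatives, and the estimates above bound their coefficients. $\square$

A *schedule starting at layer $i$* consists of numbers $s_i,\dots,s_r\in(0,1]$ and $\lambda_j,\mu_j\ge0$ such that

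$$s_j=\lambda_js_{j-1}+\mu_js_{j-1}^2\qquad(i<j\le r).$$

**Lemma C.2** (Realizing a schedule). *Fix a schedule starting at a layer $1\le i<r$, and let $x_k=te_k\in\mathbb R^N$ for $k\le N$. There are ELU networks $F_y$, indexed by $y\in\{\pm1\}^N$, that have width at most $\max\{2N,4\}$ and differ only in $W_i$, with*

$$\|W_i\|_{2,1}\le C\sqrt N s_i/t,\qquad\|W_i\|_{1,1}\le CNs_i/t.$$

*At each $x_k$ they satisfy $F_y(x_k)=y_ks_r$, $\|h_j\|\le2t$ for all $j<r$, and*

$$\|J_{l\leftarrow j}\|\le C\cdot\begin{cases}(\lambda_{j+1}+\mu_{j+1})\,\lambda_{j+2}\cdots\lambda_l&\text{if }j\ge i,\\ (\sqrt Ns_i/t)\,\lambda_{i+1}\cdots\lambda_l&\text{if }j=i-1,\\ 1&\text{if }j<i-1.\end{cases}\tag{6}$$

**Proof.** If $i=1$, let $w=s_1y/t$ and $W_1=vw^\top$. If $i\ge2$, let

$$W_1=\dots=W_{i-2}=I,\qquad W_{i-1}=\begin{pmatrix}I\\-I\end{pmatrix},\qquad W_i=v\,(w^\top\ \ w^\top),\qquad w=\frac{s_i\,y}{\phi(t)+\phi(-t)}.$$

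For $t\ge1$ we have $\phi(t)+\phi(-t)=t-1+e^{-t}\ge t/3$. So in both cases $|w_k|\le3s_i/t$, which gives the bounds on $W_i$. In both cases $z_i(x_k)=y_ks_iv$.

For $j>i$, define

$$c_j=\lambda_jp_{s_{j-1}}+\mu_jq_{s_{j-1}},\qquad W_j=v_jc_j^\top,$$

where $v_j=v$ for $j<r$ and $v_r=1$. Lemma C.1 and induction give $z_j(x_k)=y_ks_jv_j$ for all $j\ge i$. This proves the claim about the output. The hidden layers have norm at most $\sqrt2\,t$ before layer $i$, and at most $\|v\|\le2$ from layer $i$ on.

The derivatives of $P$ and $Q$ are even, so $c_j^\top D_{j-1}v=\lambda_j$ for $j>i$, whatever the label. For $j\ge i$ it follows that

$$J_{l\leftarrow j}=\lambda_{j+2}\cdots\lambda_l\;v_l\,c_{j+1}^\top,$$

which is the first case of (6).

Write $\Lambda_l=\lambda_{i+1}\cdots\lambda_l$. Then $J_{l\leftarrow i-1}$ equals $\Lambda_lv_lw^\top$ if $i=1$, and $\Lambda_lv_l(w^\top\ w^\top)$ otherwise. This is the second case.

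Finally, let $j<i-1$. If $l<i$, the Jacobian has norm at most $\sqrt2$. If $l\ge i$, the two copies of $w$ cancel outside coordinate $k$:

$$J_{l\leftarrow j}=\Lambda_lv_l\,(w^\top\ \ w^\top)D_{i-1}\begin{pmatrix}I\\-I\end{pmatrix}=\Lambda_l\,w_k(1-e^{-t})\,v_le_k^\top.$$

Its norm is at most $6$, because $\Lambda_ls_i\le s_l\le1$. $\square$

**Proof of Theorem 7.1.** Choose a chain $i=i_0<\dots<i_m=r$ that attains each maximum in (1), so that $K_{i_k}=\sigma_{i_{k+1}\leftarrow i_k}\sqrt{K_{i_{k+1}}}$. Set $s_i=1/K_i$. For $i_k<j\le i_{k+1}$, set

$$s_j=\frac{\sigma_{j\leftarrow i_k}}{K_{i_k}},\qquad g_j=\frac{\sigma_{j\leftarrow i_k}}{\sigma_{j-1\leftarrow i_k}},\qquad(\lambda_j,\mu_j)=\begin{cases}(0,g_j)&\text{if }k\ge1\text{ and }j=i_k+1,\\(g_j,0)&\text{otherwise.}\end{cases}$$

By (1), $s_j\le K_j^{-1/2}\le1$, and the first inequality is an equality at $j=i_{k+1}$. In particular $s_r=\gamma$, and $s_{i_k}^2=1/K_{i_k}$ for $k\ge1$. Hence these numbers form a schedule. Apply Lemma C.2. Since $\sqrt Ns_i/t\le a$, the weight bounds follow.

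It remains to bound (6). Suppose $i_k\le j<i_{k+1}$. If $l>i_{k+1}$, the product in the first case contains $\lambda_{i_{k+1}+1}=0$. If $l\le i_{k+1}$, it telescopes to $\sigma_{l\leftarrow i_k}/\sigma_{j\leftarrow i_k}$, which is at most $\sigma_{l\leftarrow j}$ because the profile is closed. The second case is at most $a\sigma_{l\leftarrow i}$, which is at most $\sigma_{l\leftarrow i-1}$ by (2). The third case is at most $\sigma_{l\leftarrow j}$, since all thresholds are at least $1$. This proves the first assertion.

For the constant profile, use the schedule

$$s_2=\min\{\gamma,12/(r\sigma)\},\qquad s_1=s_2/\sigma,\qquad s_j=\min\{\gamma,\ s_{j-1}+\sigma s_{j-1}^2\}\quad(j\ge3).$$

Here $(\lambda_2,\mu_2)=(\sigma,0)$, while $\lambda_j=1$ and $0\le\mu_j\le\sigma$ for $j\ge3$. We have $1/s_1=\max\{\sigma/\gamma,r\sigma^2/12\}$, and each case of (6) is at most $2\sigma$.

It remains to show that $s_r=\gamma$. If not, then no $s_j$ with $j\ge2$ equals $\gamma$. The numbers $\theta_j=\sigma s_j$ then satisfy $\theta_2=12/r$ and

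$$\theta_{j+1}=\theta_j+\theta_j^2,\qquad\text{that is,}\qquad\frac1{\theta_{j+1}}=\frac1{\theta_j}-\frac1{1+\theta_j}.$$

While $\theta_j\le2$, its reciprocal drops by at least $1/3$ per step. So $\theta_j$ exceeds $2$ after fewer than $r/4$ steps. Since $\theta_{j+1}\ge\theta_j^2$, it exceeds $2\sigma$ after $\lceil\log_2\log_2(2\sigma)\rceil$ further steps. By the assumption on $r$, this happens at some $j\le r$, contradicting $s_j\le1$. $\square$

**Proof of Proposition 7.2.** Apply Lemma C.2 with $i=t=1$ and $N=2^{r-2}$. Take $s_j=2^{j+1-r}$ for $j<r$ and $s_r=1$. The coefficients are $(\lambda_j,\mu_j)=(2,0)$ for $1<j<r$ and $(\lambda_r,\mu_r)=(0,1)$. Since $Ns_1=1$, we have $\|W_1\|_{1,1}\le C$. The other matrices have at most $16$ entries, all bounded. By (6), $J_{r\leftarrow j}=0$ for $j<r-1$, and $\|J_{r\leftarrow r-1}\|\le C$. $\square$

## D Missing Proofs for Section 8

For a check set $E$, define

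$$\omega_r(E)=0,\qquad\omega_i(E)=\max_{i<j\le r}\Big(\mathrm{dist}_E(i,j)+\tfrac12\omega_j(E)\Big).$$

Then $\omega(E)=\max_{1\le i<r}\omega_i(E)$. For $\tau\ge1$, the profile $\tau^{\mathrm{dist}_E(i,j)}$ is closed by the triangle inequality. With $\gamma=1$, recursion (1) gives $K_i=\tau^{\omega_i(E)}$ for this profile.

**Proof of Theorem 1.1.** By the chain rule, a passing example is good for the profile $\sigma^{\mathrm{dist}_E}$ with $\gamma=1$. The first tube of Lemma 5.3 has $\kappa_i\le r\sigma^{\omega(E)}$ for all $i$. Hence $\mathcal C^2\le8r^5(at+b)^2\sigma^{2\omega(E)}$, and part 1 follows from Theorem 6.1.

For part 2, let $\tau=\sigma/C_0$, choose $i$ with $\omega_i(E)=\omega(E)$, and put $K=\tau^{\omega(E)}$. Apply Theorem 7.1 to the profile $\tau^{\mathrm{dist}_E}$ with $\gamma=1$, $a=1/K$, input norm $2K$ and $N=\lfloor4K^2\rfloor$. Condition (2) holds because $\sigma_{l\leftarrow i}\le K_i=K$.

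In the resulting family, every checked Jacobian has norm at most $C_0\tau=\sigma$, and the hidden layers have norm at most $4K$. Take the fixed layers as their own references, and zero as the reference for $W_i$. The $(2,1)$- and $(1,1)$-distances are then at most $C_0/K$ and $2C_0$, so the class has $at+b\le6C_0$. The width is at most $8K^2$, and $N\ge\max\{2,K^2\}$. Claim E.2 completes the proof. $\square$

**Proof of Theorem 8.1.** For part 1, take a graph on $\{0,\dots,r\}$ that attains $S_k(r+1)$. It must contain all consecutive pairs, so it is a check set. Its discounted diameter is less than $k(1+\frac12+\frac14+\cdots)=2k$.

For parts 2 and 3, enlarge $E$ to

$$E'=E\cup\{(i,l):\ i\text{ is odd},\ l>i,\ (i-1,l)\in E\}.$$

Then $|E'|\le2|E|$. Moreover,

$$\mathrm{dist}_{E'}(i,l)\le\mathrm{dist}_{E'}(i-1,l)\qquad\text{for odd }i\text{ and }l\ge i.\tag{7}$$

Indeed, the first edge $(i-1,l')$ of a shortest path from $i-1$ lies in $E$, because $i-1$ is even. We can delete it if $l'=i$, and replace it by $(i,l')$ otherwise.

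We claim that some odd $i$ has $2\omega_i(E')>p$. Suppose not. We partition the odd layers by height, as in Mirsky (1971). Call a pair $i<j$ *far* if $\mathrm{dist}_{E'}(i,j)\ge k+1$. For odd $i$, let $H(i)$ be the largest number of steps in an increasing sequence of odd layers that starts at $i$ and whose consecutive pairs are all far. If $H(i)\ge q$, then

$$2\omega_i(E')\ge2(k+1)\sum_{l=0}^{q-1}2^{-l}=4(k+1)(1-2^{-q})>p.$$

So $H$ takes at most $q$ values. It is therefore constant on some set $T$ of $\lceil r/(2q)\rceil$ odd layers. A far pair $i<j$ of odd layers has $H(i)>H(j)$, so no pair in $T$ is far.

Map each layer $u$ to $\max\{1,|T\cap[0,u]|\}$. This map is nondecreasing and sends $T$ bijectively onto $\{1,\dots,|T|\}$. After loops are deleted, the image of $E'$ joins every two of these vertices by an increasing path of at most $k$ edges. Thus $2|E|\ge|E'|\ge S_k(|T|)$, contrary to the hypothesis. This proves the claim.

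Fix such an $i$ and let $p'=2\omega_i(E')$. Adding edges cannot increase distances, so $2\omega(E)\ge p'>p$. This is part 2.

By (7), the profile $(\sigma/C_0)^{\mathrm{dist}_{E'}}$ satisfies (2) at layer $i$ with $a=1$. Apply Theorem 7.1 with $a=t=\gamma=1$, first with $N=\lfloor K_i^2\rfloor$ and then with $N=\lfloor K_i\rfloor$. Since $K_i=(\sigma/C_0)^{p'/2}$ and $E\subseteq E'$, this gives part 3. $\square$

**Proof of Theorem 1.2.** All distances between distinct layers are at least $1$. Hence every check set has $2\omega(E)\ge4-2^{3-r}$, with equality when all pairs are checked. This settles $p<4$. The other rows follow from parts 1 and 2 of Theorem 8.1, from $S_1(m)=\binom m2$, and from (3). Here we use that changing $m$ by a constant factor does not change the order of $\alpha_k(m)$. $\square$

## E Toolbox

The next lemma is known up to logarithmic factors (Edelman et al., 2022). We include a perceptron-style proof to make the logarithm explicit.

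**Lemma E.1.** *Fix a matrix $A$ with at most $d$ rows, and vectors $u_1,\dots,u_M$ of norm at most $t$. There is a set of matrices of log-size*

$$O\left(\frac{a^2t^2}{\epsilon^2}\log\big(2d(M+1)(1+at/\epsilon)\big)\right)$$

*such that, whenever $\|W-A\|_{2,1}\le a$, some $\hat W$ in the set has $\max_m\|(W-\hat W)u_m\|\le\epsilon$.*

**Proof.** Start from $\hat W=A$, and let $g_k$ denote the rows of $W-\hat W$. The potential $\sum_k\|g_k\|$ starts at no more than $a$ and will only decrease.

Suppose that some $u=u_m$ has $\sum_k\langle g_k,u\rangle^2>\epsilon^2$. Then for some $k$, the number $c=\langle g_k,u\rangle$ satisfies $c^2>\epsilon^2\|g_k\|/a$. Since $|c|\le t\|g_k\|$, it follows that $\epsilon^2/(at)<|c|\le at$. Choose $\theta=\pm at2^{-l}$, with $l\ge0$ an integer, so that $\theta/c\in(1/2,1]$. Add $\theta u/t^2$ to row $k$ of $\hat W$.

This lowers $\|g_k\|^2$ by at least $(2\theta c-\theta^2)/t^2\ge3c^2/(4t^2)$. It therefore lowers $\|g_k\|$ by at least $3c^2/(8t^2\|g_k\|)\ge3\epsilon^2/(8at^2)$. So the process stops within $8a^2t^2/(3\epsilon^2)$ steps. Each step is specified by $k$, $m$ and one of $O(\log(2+at/\epsilon))$ values of $\theta$. Counting the possible sequences of steps gives the bound. $\square$

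**Claim E.2** (after Ehrenfeucht et al., 1989). *Fix $N\ge2$ inputs and a learning algorithm that receives $n$ samples. There are a distribution on the inputs and a labeling of them for which the algorithm has expected test error at least $\frac1{16}\min\{1,N/n\}$.*

**Proof.** Give mass $\pi=\min\{1/N,1/(2n)\}$ to each of $N-1$ inputs, and the remaining mass to the last one. Choose the labels independently and uniformly. Each of the $N-1$ inputs is absent from the sample with probability $(1-\pi)^n\ge1/2$. When it is absent, it is misclassified with probability at least $1/2$. The error, averaged over labelings, is therefore at least $(N-1)\pi/4\ge\frac1{16}\min\{1,N/n\}$, and some labeling attains this. $\square$
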